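\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\df}[1]{\textbf{\textit{#1}}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\eps}{\varepsilon}
\newcommand{\n}[1]{\|#1\|}

\begin{document}
\begin{center}
{\Large\textbf{L\"uders' rule and Jordan structure from entropic projections}}\\[3mm]
{\small Claude. Autonomous unpublished manuscript}
\end{center}

\begin{abstract}
\noindent We prove that a complete base norm space is the predual of a JBW-algebra if and only if the Bures distance projections onto the closed faces of its positive cone exist uniquely and are additive. These projections are then given by L\"uders' rule. Distances are defined by optimisation over all measurements, with every effect allowed, and no assumption on dimension, pure states, or spectral decompositions is made. More generally, we take a Csisz\'ar--Morimoto $f$-distance with $f(0)=1$ and require the distance from each closed face to be additive. If $f$ exceeds $(1-\sqrt t)^2$ anywhere, this holds exactly in the classical spaces. Otherwise it holds in all preduals of JBW-algebras and, if the distance is symmetric, only there. Requiring additive Bures projections also for a locally tomographic composite with a qubit characterises the preduals of $W^*$-algebras.
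\end{abstract}

\section{Introduction}
Kostecki \cite{Kostecki} derived L\"uders' rules from constrained minimisation of information distances. He proposed such minimisations, called entropic projections, as a basis for quantum theory that would not rest on spectral theory. His derivations take place in the predual of a $W^*$-algebra, so the quantum state space is given in advance. Hellmann, Kami\'nski, and Kostecki \cite{HKK} recorded the converse question, suggested by a referee: if the post-measurement state in a generalised probabilistic theory is defined as the minimiser of an information distance, does this select a class of theories? They thought that a spectral assumption might be needed to extend their results to that setting.

We answer this question for selective measurements, without any such assumption. A theory will be a complete base norm space $V$, with all effects allowed. A constraint saying that an outcome is certain will be a closed face $F$ of the cone $V^+$ of unnormalised states. Every Csisz\'ar--Morimoto distance defines a distance $D_f$ on $V^+$, by a supremum over measurements. A state change that can be performed in a laboratory must respect mixtures, whereas a minimiser has no evident reason to do so. We show that this requirement can determine the state space.

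\begin{enumerate}
\item[1)] For $f(t)=(1-\sqrt t)^2$, which gives the squared Bures distance, the projections onto closed faces exist uniquely and are additive if and only if $V$ is the predual of a JBW-algebra. They then coincide with the unnormalised strong L\"uders rule. This is the case $\gamma=\frac12$ of the family of $\gamma$-distances, and it is critical: $\gamma\in(\frac12,1]$ admits only classical theories, while every $\gamma\in(0,\frac12)$ admits theories with no Jordan structure (Theorem \ref{gamma.theorem}).
\item[2)] For a general $f$, normalised by $f(0)=1$, we require the distance from each closed face to be additive. This implies existence, uniqueness, and additivity of the projections. A nonclassical theory with this property exists if and only if $f(t)\leq(1-\sqrt t)^2$ for all $t$, and then all preduals of JBW-algebras have it. Every symmetric $D_f$ selects either exactly the classical theories or exactly the preduals of JBW-algebras (Theorem \ref{main.theorem}).
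\item[3)] If the condition in 1) is imposed on $V$ and on a locally tomographic composite of $V$ with a qubit, one obtains exactly the preduals of $W^*$-algebras (Theorem \ref{Wstar.theorem}).
\end{enumerate}
Pure states play no role, so algebras of types II and III are included. The first result is a counterpart, for state spaces, of the characterisation of Hilbert spaces among real Banach spaces of dimension at least three by linearity of the metric projections onto closed subspaces \cite{Amir}.

Section \ref{classical.section} reviews the classical case, and Section \ref{math.section} collects the background. The general distances are treated in Section \ref{main.section}, and the $\gamma$-distances in Section \ref{gamma.section}. Section \ref{discussion.section} discusses the scope of the results.

\medskip\noindent\textbf{History of the problem.} Derivations of quantum state change by minimisation of a distance go back to Herbut \cite{Herbut}; see \cite{Kostecki} for a survey. Raggio \cite{Raggio} obtained the strong L\"uders rule by maximising the Cantoni--Uhlmann transition probability over a face. For operator algebras this is the easy direction of 1), and our result is its converse. The transition probability on general state spaces is due to Cantoni \cite{Cantoni}. Wakakuwa \cite{Wakakuwa} studied a different requirement of small disturbance, modelled on the gentle measurement lemma, as a restriction on probabilistic theories.

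The closest characterisation of state spaces is due to Iochum and Shultz \cite{IS}, building on Connes \cite{Connes} and on Alfsen and Shultz \cite{AS79}; see also \cite[Chapter 9]{AS}. It says that the normal state spaces of JBW-algebras are the convex sets which are spectral and elliptic. The linear L\"uders maps, a spectral theorem, and the ellipticity condition are all assumed there. Here the L\"uders maps and ellipticity come from the variational problem, and the Jordan product is constructed without a spectral theorem. Other recent routes to Jordan structure use spectrality with strong symmetry \cite{BH}, homogeneity with pure transitivity \cite{BUW}, retrodiction \cite{Retro}, or regularity of an entropy \cite{Intersub}. These concern finite dimensional systems. In infinite dimensions there is also a characterisation of JB-algebras by order reversing maps of the cone \cite{RW}. For the passage from Jordan algebras to $C^*$-algebras we follow Barnum and Wilce \cite{BW} in using a theorem of Hanche-Olsen \cite{HO}.

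\section{Bayes--Laplace rule as an additive entropic projection}\label{classical.section}
We call $f:[0,\infty)\to[0,\infty)$ \df{admissible} iff it is continuous and convex, vanishes exactly at $t=1$, and satisfies $f(0)=1$. Given finiteness of $f(0)$, the last condition is only a normalisation. Put $f_\infty:=\lim_{t\to\infty}f(t)/t\in(0,\infty]$ and, for $u,v\geq0$,
\begin{equation}\label{phi.def}
\varphi(u,v):=\sup\{\alpha u+\beta v\mid\alpha t+\beta\leq f(t)\;\;\forall t\geq0\}
=\begin{cases}vf(u/v)&:v>0\\ uf_\infty&:v=0,\end{cases}
\end{equation}
with $0\cdot\infty=0$. The function $\varphi$ is lower semicontinuous, positively homogeneous, and subadditive. It vanishes exactly when $u=v$, and $\varphi(0,v)=v$. We call $f$ \df{symmetric} iff $\varphi(u,v)=\varphi(v,u)$. In that case $f_\infty=1$.

For each $\eps>0$ there is $N_\eps>0$ such that
\begin{align}
|u-v|&\leq\eps v+N_\eps\varphi(u,v),\label{est.one}\\
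\varphi(u,v)&\geq(1-\eps)v-N_\eps u.\label{est.two}
\end{align}
Indeed, convexity bounds $f(t)/|t-1|$ away from zero for $|t-1|\geq\eps$, which gives \eqref{est.one}. Nonnegativity of $f$ and its continuity at $0$ give \eqref{est.two}.

The \df{Csisz\'ar--Morimoto distance} \cite{Csiszar} of $\sigma,\rho\in L_1(\mathcal X,\mu)^+$ is $\int\varphi(\sigma,\rho)\,\mathrm d\mu$. If $\sigma$ vanishes outside an event $E$, it equals
\[
\int_E\varphi(\sigma,\rho)\,\mathrm d\mu+\int_{\mathcal X\setminus E}\rho\,\mathrm d\mu.
\]
So the unique minimiser under this constraint is $\sigma=1_E\rho$, which is the Bayes--Laplace rule before normalisation (cf.\ \cite{DZ}). For normalised $\rho$, the minimum is the probability that $E$ fails. Both the minimiser and the minimum are additive in $\rho$, whatever $f$ is. These are the two properties that we will impose on general state spaces.

Our main examples are
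\begin{equation}\label{f.gamma}
f_\gamma(t):=\frac{\gamma t+1-\gamma-t^\gamma}{1-\gamma}\quad(0<\gamma<1),\qquad f_1(t):=t\log t-t+1.
\end{equation}
Up to a factor $\gamma$, they generate the classical $\gamma$-distances. In particular, $f_1$ gives the Kullback--Leibler distance, and $f_{1/2}(t)=(1-\sqrt t)^2$ gives the squared Hellinger distance.

\section{Base norm spaces, Jordan algebras, and distances}\label{math.section}
\subsection{States, effects, and faces}
A \df{complete base norm space} is a nonzero real Banach space $V$ with a closed convex cone $V^+$ and a functional $e\in V^*$ such that
\[
\n y=\inf\{e(y_+)+e(y_-)\mid y=y_+-y_-,\;y_\pm\in V^+\}\quad\forall y\in V.
\]
The elements of $V^+$ are called \df{states}, and $K:=\{\rho\in V^+\mid e(\rho)=1\}$. The dual $A:=V^*$, with the dual cone $A^+$, is a complete order unit space with unit ball $[-e,e]$. An \df{effect} is an element of $[0,e]$. A \df{measurement} is a finite family of effects with sum $e$. By the bipolar theorem, $y\in V^+$ iff $a(y)\geq0$ for all $a\in A^+$, and $V^+$ is weak-$*$ dense in the positive cone of $A^*$. A positive $\tau\in A^*$ has norm $\tau(e)$.

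A \df{face} is a nonempty convex subcone $F\subseteq V^+$ such that $0\leq\sigma\leq\rho\in F$ implies $\sigma\in F$. `Closed' will mean norm closed. If $F$ is a closed face and $c\in A$ is nonnegative on $F$, then $F\cap\ker c$ is a closed face.

We will use two facts about a nonempty closed convex set $C\subseteq V$.
\begin{enumerate}
\item[(BP)] If $C$ is bounded, the functionals attaining their maximum on $C$ are norm dense in $A$ \cite{BP}.
\item[(BR)] If $a\in A$, $y\in C$, and $a(y)\leq\inf_Ca+\eps^2$, then there are $z\in C$ and $c\in A$ with $\n{z-y}\leq\eps$, $\n{c-a}\leq\eps$, and $c(z)=\inf_Cc$ \cite{BR}.
\end{enumerate}

\subsection{JBW-algebras}
For a commutative bilinear product $\circ$ we write $T_ab:=a\circ b$. It is a \df{Jordan product} iff $[T_a,T_{a^2}]=0$ for all $a$. A \df{JB-algebra} is a real Banach space with a Jordan product satisfying $\n{a\circ b}\leq\n a\n b$ and $\n a^2=\n{a^2}\leq\n{a^2+b^2}$. A \df{JBW-algebra} is a JB-algebra that is a dual Banach space. Its predual consists of the normal functionals, and is a complete base norm space. The following facts can be found in \cite[Chapters 1, 2, 5]{AS} and \cite[Chapters 3, 4]{HOS}.
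\begin{enumerate}
\item[(J1)] Let a complete order unit space carry a Jordan product, with the order unit $e$ as identity, such that $-e\leq a\leq e$ implies $0\leq a^2\leq e$. Then it is a JB-algebra with the given norm and order.
\item[(J2)] In a JBW-algebra the maps $U_a:=2T_a^2-T_{a^2}$ are positive and weak-$*$ continuous. For a projection $p$, $p':=e-p$, and $r\in\RR$,
\[
U_{rp+p'}=r^2U_p+r(\id-U_p-U_{p'})+U_{p'}.
\]
The closed faces of the positive cone of the predual are exactly the sets $F_p:=\{\rho\geq0\mid p'(\rho)=0\}$. The preadjoint $(U_p)_*$ maps the positive cone onto $F_p$.
\item[(J3)] A JBW-algebra is associative iff it is the self-adjoint part of a commutative $W^*$-algebra, that is, iff its predual is the real $L_1$ space of a localisable measure. In this case $U_p+U_{p'}=\id$.
\end{enumerate}
We call $V$ \df{classical} iff it is an $L_1$ space as in (J3). The map $(U_p)_*$ is the unnormalised \df{strong L\"uders rule}. For the self-adjoint part of a $W^*$-algebra it reads $\rho\mapsto\rho(p\,\cdot\,p)$.

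\subsection{Distances}
For an admissible $f$ and $\sigma,\rho\in V^+$ we define
\begin{equation}\label{D.def}
D_f(\sigma,\rho):=\sup\Big\{\sum_i\varphi\big(a_i(\sigma),a_i(\rho)\big)\;\Big|\;(a_i)\text{ is a measurement}\Big\}.
\end{equation}
This function is lower semicontinuous and positively homogeneous. Applying \eqref{est.one} to two-outcome measurements gives
\begin{equation}\label{pinsker}
\n{\sigma-\rho}\leq\eps e(\rho)+N_\eps D_f(\sigma,\rho),
\end{equation}
so $D_f(\sigma,\rho)=0$ iff $\sigma=\rho$. On the predual of a $W^*$-algebra, $D_{f_{1/2}}$ is the square of the Bures distance \cite{AR}, and we keep this name for general $V$. Note that \eqref{D.def} differs, for noncommuting states, from the quantum $\gamma$-distances of \cite{Kostecki}, which are defined with relative modular operators.

For a closed face $F$ put
\[
m_F(\rho):=\inf_{\sigma\in F}D_f(\sigma,\rho),\qquad p_F(\rho):=e(\rho)-m_F(\rho).
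\]
If the infimum is attained at exactly one point for each $\rho\in V^+$, we denote this point by $P_F\rho$ and call $P_F$ the \df{entropic projection} onto $F$. Since $D_f(0,\rho)=e(\rho)$, we have $0\leq m_F\leq e$ on $V^+$. The measurement $(a,e-a)$ shows that
\begin{equation}\label{trivial.bound}
a(\rho)\leq m_F(\rho)\quad\text{for every effect $a$ vanishing on $F$}.
\end{equation}

\section{L\"uders' rule and Jordan structure from entropic projections}\label{main.section}
\begin{definition}
A complete base norm space $V$ has the \df{Born property} with respect to an admissible $f$ iff $m_F$ is additive on $V^+$ for every closed face $F$.
\end{definition}

\begin{remark}
The function $m_F$ is always subadditive and positively homogeneous. The Born property says that $p_F$ and $m_F$ extend to effects. Thus, as in Section \ref{classical.section}, the distance of a normalised state from a face is the probability of an outcome. Equivalently, a single effect makes \eqref{trivial.bound} an equality for all $\rho$. Existence of a minimiser is not assumed.
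\end{remark}

\begin{remark}
From here to Proposition \ref{jordan.prop} we assume that $V$ has the Born property with respect to a fixed admissible $f$. The letters $F,G$ denote closed faces. We will first construct the projections and bound their interference (Propositions \ref{projection.prop} and \ref{complement.prop}). Then we will turn this bound into symmetries of the cone (Lemma \ref{flow.lemma}), and build the Jordan product from them.
\end{remark}

\begin{lemma}\label{basic.lemma}
\begin{enumerate}
\item[a)] $F=\{\rho\in V^+\mid m_F(\rho)=0\}$.
\item[b)] If $b\in A$ is nonnegative on $F$, then $b+\n b(\eps e+N_\eps m_F)\geq0$ for all $\eps>0$. Consequently, $\tau(b)\geq0$ for every positive $\tau\in A^*$ with $\tau(m_F)=0$.
\item[c)] If $\sigma_n\in F$ and $D_f(\sigma_n,\rho)\to m_F(\rho)$, then $a(\sigma_n)\to a(\rho)$ uniformly in $a\in[0,p_F]$.
\end{enumerate}
\end{lemma}
\begin{proof}
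By \eqref{pinsker}, the norm distance satisfies $\dist(\rho,F)\leq\eps e(\rho)+N_\eps m_F(\rho)$. This gives a). It also gives b), because $b(\rho)\geq-\n b\,\dist(\rho,F)$. For $a\in[0,p_F]$, the measurement $(a,p_F-a,m_F)$ yields
\[
\varphi(a(\sigma_n),a(\rho))\leq D_f(\sigma_n,\rho)-m_F(\rho),
\]
and c) follows from \eqref{est.one}.
\end{proof}

\begin{lemma}\label{dual.lemma}
Let $\rho\in V^+$, $\sigma_n\in F$, and $D_f(\sigma_n,\rho)\to m_F(\rho)$. There are a weak-$*$ cluster point $\hat\sigma\in A^*$ of $(\sigma_n)$ and a positive $\tau\in A^*$ such that
\begin{gather}
\tau(a)\geq\varphi(\hat\sigma(a),a(\rho))\quad\forall a\in A^+,\label{dual.ineq}\\
\tau(e)=m_F(\rho),\qquad\tau(p_F)=0,\qquad\tau(a)=a(\rho)\quad\forall a\in[0,m_F].\label{dual.eq}
\end{gather}
\end{lemma}
\begin{proof}
We may assume that all $D_f(\sigma_n,\rho)$ are finite. For $a\in A^+$ let $q_n(a)$ be the supremum of $\sum_i\varphi(a_i(\sigma_n),a_i(\rho))$ over finite decompositions $a=\sum_ia_i$ in $A^+$. This function is superadditive and positively homogeneous, and $0\leq q_n(a)\leq\n aq_n(e)$. Since $e$ is an interior point of $A^+$, the concave function $q_n$ has a supergradient $\tau_n\in A^*$ at $e$. By homogeneity, $\tau_n\geq q_n$ on $A^+$ and $\tau_n(e)=q_n(e)=D_f(\sigma_n,\rho)$.

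The functionals $\tau_n$ are positive, hence uniformly bounded, and $(\sigma_n)$ is bounded by \eqref{pinsker}. Let $(\hat\sigma,\tau)$ be a weak-$*$ cluster point of $(\sigma_n,\tau_n)$. Then $\tau(e)=m_F(\rho)$, and lower semicontinuity of $\varphi$ gives \eqref{dual.ineq}. If $a\in[0,m_F]$, then $\hat\sigma$ vanishes at $a$ and at $m_F-a$, so
\[
\tau(a)\geq a(\rho),\qquad\tau(m_F-a)\geq(m_F-a)(\rho),\qquad\tau(p_F)\geq0.
\]
The sum of these inequalities is an equality. Hence each of them is an equality.
\end{proof}

The next lemma extends \eqref{trivial.bound} to functionals that are effects only on a larger face.

\begin{lemma}\label{relative.lemma}
Let $G\subseteq F$. If $a\in A$ vanishes on $G$ and satisfies $0\leq a\leq e$ on $F$, then $a\leq m_G$ on $F$.
\end{lemma}
\begin{proof}
Let $\rho\in F$, and take $\hat\sigma,\tau$ from Lemma \ref{dual.lemma} applied to $G$ and $\rho$. Since $m_F\leq m_G$, \eqref{dual.eq} gives $\tau(m_F)=m_F(\rho)=0$. Also $\hat\sigma(m_F)=\hat\sigma(a)=0$. By Lemma \ref{basic.lemma}b), for each $\eps>0$ there is $N$ with $a+\eps e+Nm_F\geq0$. Inserting this element into \eqref{dual.ineq} gives
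\[
\tau(a)+\eps\tau(e)\geq\varphi\big(\eps\hat\sigma(e),\,a(\rho)+\eps e(\rho)\big).
\]
Letting $\eps\to0$, we obtain $\tau(a)\geq\varphi(0,a(\rho))=a(\rho)$. On the other hand, Lemma \ref{basic.lemma}b) for $b=e-a$ gives $\tau(a)\leq\tau(e)=m_G(\rho)$.
\end{proof}

\begin{lemma}\label{norming.lemma}
If $y\in F-F$, then $\n y=\sup_{G\subseteq F}(2p_G-e)(y)$. In particular,
\begin{equation}\label{norming}
\n y\leq2\sup\{|a(y)|\mid a\in[0,p_F]\}.
\end{equation}
\end{lemma}
\begin{proof}
The inequality $\geq$ holds because $\n{2p_G-e}\leq1$. For the converse, let $y\neq0$ and
\[
\nu:=\sup\{b(y)\mid b\in A,\;-e\leq b\leq e\text{ on }F\}.
\]
Then $\n y\leq\nu<\infty$, and we rescale so that $\nu=1$. By the bipolar theorem, $y$ lies in the closed convex hull of $(F\cap K)\cup-(F\cap K)$. Given $\eps\in(0,1)$, choose $b$ as above with $b(y)>1-\eps^2$. Then choose $y_\pm\in F$ with
\[
e(y_+)+e(y_-)=1,\qquad\n{y-(y_+-y_-)}\leq\eps,\qquad b(y_+-y_-)>1-\eps^2.
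\]
The functional $a:=(e-b)/2$ satisfies $0\leq a\leq e$ on $F$ and $a(y_+)+(e-a)(y_-)\leq\eps^2$.

Apply (BR) to the cone $F$, the functional $a$, and the point $y_+$. We obtain $z\in F$ and $c\in A$ such that $\n{z-y_+}\leq\eps$, $\n{c-a}\leq\eps$, $c\geq0$ on $F$, and $c(z)=0$. Let $G:=F\cap\ker c$. Since $z\in G$, we have $m_G(y_+)\leq\eps$. Lemma \ref{relative.lemma}, applied to $c/(1+\eps)$, gives
\[
m_G(y_-)\geq\frac{e(y_-)-2\eps}{1+\eps}\geq e(y_-)-3\eps.
\]
Therefore $(2p_G-e)(y)=(e-2m_G)(y)\geq1-9\eps$, which proves the first claim. Finally, $p_G\leq p_F$, and $2p_G-e$ agrees on $F$ with $p_G-(p_F-p_G)$. This gives \eqref{norming}.
\end{proof}

\begin{proposition}\label{projection.prop}
The entropic projection $P_F$ exists. The state $P_F\rho$ is the unique element of $F$ satisfying
\begin{equation}\label{conditional}
a(P_F\rho)=a(\rho)\quad\forall a\in[0,p_F].
\end{equation}
The map $P_F$ extends to a positive linear idempotent contraction on $V$, and $e(P_F\rho)=p_F(\rho)$.
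\end{proposition}
\begin{proof}
By \eqref{norming}, at most one element of $F$ satisfies \eqref{conditional}. By Lemma \ref{basic.lemma}c) and \eqref{norming}, every minimising sequence is Cauchy, and its limit satisfies \eqref{conditional}. Lower semicontinuity of $D_f$ shows that the limit is a minimiser. Constant minimising sequences show that it is the only one.

Since \eqref{conditional} is linear in $\rho$, the map $P_F$ is additive and positively homogeneous, and it fixes $F$ pointwise. Taking $a=p_F$, which agrees with $e$ on $F$, gives $e(P_F\rho)=p_F(\rho)\leq e(\rho)$. So the linear extension is a contraction.
\end{proof}

\begin{remark}
Equation \eqref{conditional} is the usual definition of conditional probability in quantum logic, where it is known to characterise L\"uders' rule on a Hilbert space \cite{CZ}. Here the existence and uniqueness of its solution follow from the variational problem.
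\end{remark}

\begin{proposition}\label{complement.prop}
Let $F':=\{\rho\in V^+\mid p_F(\rho)=0\}$, $P:=P_F$, and $P':=P_{F'}$. Then $p_{F'}=m_F$, $F''=F$, $PP'=P'P=0$, and
\begin{equation}\label{interference}
\varphi\big(a(P\rho),a(\rho)\big)\leq a(P'\rho)\quad\forall a\in A^+\;\;\forall\rho\in V^+.
\end{equation}
\end{proposition}
\begin{proof}
For $\rho\in V^+$ let $\tau_\rho$ be a functional given by Lemma \ref{dual.lemma}. Minimising sequences converge in norm, so $\hat\sigma=P\rho$. The main step is to show that
\begin{equation}\label{tau.in.face}
\tau_\rho(m_{F'})=0\quad\forall\rho\in K.
\end{equation}
By \eqref{dual.ineq} and \eqref{est.two}, the functional $\tau_\rho-\rho+\eps\rho+N_\eps P\rho$ is positive. Its value at $e$ is at most $\eps e(\rho)+N_\eps p_F(\rho)$. Hence
\[
\n{\tau_\rho-\rho}\leq2\eps e(\rho)+2N_\eps p_F(\rho).
\]
So we can choose $\eta_k\in(0,2^{-k})$ such that $\n{\tau_\rho-\rho}<2^{-k}$ for all $\rho$ in the convex set
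\[
C_k:=\{\omega\in V^+\mid e(\omega)<2,\;p_F(\omega)<\eta_k\}.
\]
If $e(\rho)<2$, then $\tau_\rho$ lies in the weak-$*$ closure of every $C_j$. This follows from \eqref{dual.eq} and weak-$*$ density of $V^+$ in the positive cone of $A^*$. By the Hahn--Banach theorem,
\[
\dist(\rho,C_j)=\sup_{\n b\leq1}\;\inf_{\omega\in C_j}b(\omega-\rho)\leq\n{\tau_\rho-\rho}.
\]
Thus each point of $C_k$ is within $2^{-k}$ of a point of $C_{k+1}$. Iterating and using completeness, we find that it is within $2^{1-k}$ of a point of $F'$. Hence $m_{F'}\leq2^{1-k}$ on $C_k$, and also on its weak-$*$ closure. This proves \eqref{tau.in.face}.

The effect $p_F$ vanishes on $F'$, so \eqref{trivial.bound} gives $p_F\leq m_{F'}$, that is, $p_{F'}\leq m_F$. For $\rho\in K$, \eqref{dual.eq} and \eqref{tau.in.face} now give
\[
m_F(\rho)=\tau_\rho(e)=\tau_\rho(p_{F'})=p_{F'}(\rho).
\]
So $p_{F'}=m_F$, and $F''=F$ by Lemma \ref{basic.lemma}a). The positive maps $PP'$ and $P'P$ are zero, since $e$ vanishes on their ranges.

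Finally, let $a$ be an effect and $\tilde a:=a(P'\,\cdot\,)\in[0,m_F]$. The functional $a-\tilde a$ vanishes on $F'$. By \eqref{tau.in.face}, Lemma \ref{basic.lemma}b), and \eqref{dual.eq}, for $\rho\in K$ we have $\tau_\rho(a)=\tau_\rho(\tilde a)=a(P'\rho)$. Hence $\tau_\rho=P'\rho$, and \eqref{dual.ineq} becomes \eqref{interference}.
\end{proof}

We put $H:=\id-P-P'$ and
\[
R_F(r):=r^2P+rH+P'\qquad(r\in\RR).
\]
The maps $P,H,P'$ are mutually orthogonal idempotents, and $e(Hy)=0$ for all $y\in V$. In particular, $R_F(r)R_F(s)=R_F(rs)$. Since $F''=F$, \eqref{interference} also holds with $P$ and $P'$ interchanged.

\begin{lemma}\label{flow.lemma}
\begin{enumerate}
\item[a)] If $f(t_0)>(1-\sqrt{t_0})^2$ for some $t_0$, then $H=0$ for every $F$.
\item[b)] If $f_\infty\geq1$, then $R_F(r)$ is positive for every $F$ and every $r>0$.
\end{enumerate}
\end{lemma}
\begin{proof}
Whenever $\alpha t+\beta\leq f(t)$ for all $t\geq0$, \eqref{phi.def} and \eqref{interference} show that the maps
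\[
S:=P'-\alpha P-\beta\,\id,\qquad S':=P-\alpha P'-\beta\,\id
\]
are positive.

a) Necessarily $t_0>0$. Let $\alpha t+\beta$ be a supporting line of $f$ at $t_0$. Evaluation at $1$, $0$, and $t_0$ gives
\[
\alpha+\beta\leq0,\qquad\beta\leq1,\qquad(1-\alpha)t_0+(1-\beta)<2\sqrt{t_0}.
\]
It follows that $(1-\alpha)(1-\beta)<1$. Otherwise both factors would be positive, and the last inequality would contradict the inequality of arithmetic and geometric means. Now
\[
SS'=\kappa(P+P')+\beta^2H,\qquad\kappa:=-(\alpha+\beta)(1-\beta)\geq0,
\]
and $\beta^2-\kappa=1-(1-\alpha)(1-\beta)>0$. So the positive maps $(\beta^{-2}SS')^n$ converge to $H$. Thus $H$ is positive, and $e$ vanishes on its range. Hence $H=0$.

b) Fix $\alpha<1$. For all sufficiently large $M$ we have $\alpha t-M\leq f(t)$ on $[0,\infty)$, so $\id+M^{-1}(P'-\alpha P)$ is positive. Therefore
\[
\exp\big(s(P'-\alpha P)\big)=\lim_{n\to\infty}\Big(\id+\frac sn(P'-\alpha P)\Big)^n
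\]
is positive for $s\geq0$. Let $\alpha\to1$, and repeat the argument with $S'$. It follows that $\exp(s(P-P'))=\mathrm e^{-s}R_F(\mathrm e^s)$ is positive for all $s\in\RR$.
\end{proof}

\begin{remark}\label{lie.remark}
From here to Proposition \ref{jordan.prop} we assume in addition that
\begin{equation}\label{elliptic}
R_F(r)\text{ is positive for every closed face $F$ and every $r>0$}.
\end{equation}
We will work on $A$, and the letters $P,H,P',R_F$ will denote the adjoint maps. Thus $Pe=p_F$, $He=0$, and $b(\rho)=(Pb)(\rho)$ for $b\in A$, $\rho\in F$.

Let $\mathfrak g$ be the set of weak-$*$ continuous operators $\delta$ on $A$ such that $\exp(t\delta)$ is positive for all $t\in\RR$. By the Lie--Trotter product and commutator formulas, $\mathfrak g$ is a real Lie algebra. It is invariant under conjugation by $R_F(r)$, $r>0$.

Let $\delta\in\mathfrak g$. If $a\in A^+$ and $\rho\in V^+$ satisfy $a(\rho)=0$, then $(\exp(t\delta)a)(\rho)$ has a minimum at $t=0$, so $(\delta a)(\rho)=0$. It follows that $P\delta P'=P'\delta P=0$. Hence $\delta=\delta_-+\delta_0+\delta_+$, where
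\[
\delta_+:=P\delta H+H\delta P',\qquad\delta_-:=H\delta P+P'\delta H,\qquad\delta_0:=P\delta P+H\delta H+P'\delta P'.
\]
We have $R_F(r)\delta R_F(r)^{-1}=r^{-1}\delta_-+\delta_0+r\delta_+$. Using three values of $r$, we see that $\delta_\pm\in\mathfrak g$.

The operator $T_F:=P+\frac12H$ belongs to $\mathfrak g$, since $\exp(tT_F)=R_F(\mathrm e^{t/2})$. It satisfies
\begin{equation}\label{grading}
T_Fe=p_F,\qquad[T_F,\delta]=\tfrac12(\delta_+-\delta_-).
\end{equation}
Let $\mathfrak p\subseteq\mathfrak g$ be the linear span of all $T_F$. It contains $\id=T_{V^+}$. Let $B:=\mathfrak pe$ be the linear span of all $p_F$. By Lemma \ref{norming.lemma}, $B$ is weak-$*$ dense in $A$.
\end{remark}

The following commutator argument is the one used for elliptic convex sets in \cite{IS} and \cite[Chapter 9]{AS}.

\begin{lemma}\label{commutator.lemma}
$[\delta,\delta']e=0$ for all $\delta,\delta'\in\mathfrak p$. For each $a\in B$ there is a unique $T_a\in\mathfrak p$ with $T_ae=a$, and $T_ab=T_ba$ for $a,b\in B$.
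\end{lemma}
\begin{proof}
Let $\Delta:=[T_F,T_G]\in\mathfrak g$ and $x:=\Delta e$. By \eqref{grading} and $He=0$, the element $x$ lies in the range of the idempotent $H$ associated with $F$. So $T_Fx=\frac12x$. By symmetry, $T_Gx=\frac12x$. Hence $\Delta x=0$, and $\exp(t\Delta)e=e+tx$ is positive for all $t\in\RR$. This forces $x=0$.

By linearity, $\delta(\delta'e)=\delta'(\delta e)$ for $\delta,\delta'\in\mathfrak p$. If $\delta e=0$, then $\delta$ vanishes on $B$, hence on $A$. The remaining claims follow.
\end{proof}

Positivity of squares is usually read off from a spectral decomposition. We obtain it instead by passing to a face on which two given functionals are almost constant.

\begin{lemma}\label{square.lemma}
If $a\in B$ and $\n a\leq1$, then $0\leq T_aa\leq e$.
\end{lemma}
\begin{proof}
Put $\delta:=T_a$ and $c:=\delta a$. Take a nonzero closed face $F$ and $\rho\in F\cap K$, and write
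\[
\lambda:=a(\rho),\qquad k:=(\delta_+^2e)(\rho),\qquad l:=(\delta_+^2a)(\rho).
\]
Lemma \ref{commutator.lemma} and \eqref{grading} give $\delta_+e=\delta_-e$. Hence $Ha=\delta_+e+\delta_-e=2\delta_+e$, and
\begin{equation}\label{square.split}
(\delta_+e)(\rho)=0,\qquad(\delta_+a)(\rho)=(P\delta Ha)(\rho)=2k,\qquad c(\rho)=(\delta Pa)(\rho)+2k.
\end{equation}
The map $\exp(t\delta_+)=\id+t\delta_++\frac12t^2\delta_+^2$ is positive. Applying it to $e\pm a$ and evaluating at $\rho$, we get
\[
(1\pm\lambda)\pm2kt+\tfrac12(k\pm l)t^2\geq0\quad\forall t\in\RR.
\]
The sum of these two inequalities shows that $k\geq0$. Their discriminants give $2k^2\leq(1\pm\lambda)(k\pm l)$. Multiplying by $1\mp\lambda$ and adding, we obtain $4k^2\leq2k(1-\lambda^2)$. Thus
\begin{equation}\label{k.bound}
0\leq2k\leq1-\lambda^2.
\end{equation}

It remains to choose $F$. Let $G$ be a nonzero closed face, $b\in A$, and $\eps>0$. By (BP), some functional within $\eps/2$ of $b$ attains its maximum on $G\cap K$. Its maximisers generate a nonzero closed face $G_1\subseteq G$, and $b\geq\sup_{G\cap K}b-\eps$ on $G_1\cap K$. Use this first for $b=c$ and $G=V^+$, and then for $b=a$ on the resulting face. We obtain a nonzero closed face $F$ such that, on $F\cap K$, $c$ is within $\eps$ of $\sup_Kc$ and $a$ varies by at most $\eps$.

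For this face, $\n{Pa-\lambda p_F}\leq\eps$. Moreover, $(\delta p_F)(\rho)=(T_Fa)(\rho)=\lambda$. Hence $|(\delta Pa)(\rho)-\lambda^2|\leq\eps\n\delta$. By \eqref{square.split} and \eqref{k.bound},
\[
-\eps\n\delta\leq c(\rho)\leq1+\eps\n\delta.
\]
The operator $\delta$ does not depend on $\eps$, so $\sup_Kc\leq1$. Starting from $b=-c$ instead gives $\inf_Kc\geq0$.
\end{proof}

\begin{lemma}\label{product.lemma}
There is a commutative, bilinear, separately weak-$*$ continuous product $\circ$ on $A$ such that $a\circ b=T_ab$ for $a\in B$, $b\in A$. It has identity $e$, and $0\leq a\circ a\leq\n a^2e$ for all $a\in A$. If $T_a$ denotes multiplication by an arbitrary $a\in A$, then every $[T_a,T_b]$ is a derivation of this product.
\end{lemma}
\begin{proof}
Let $\rho\in V^+$. By Lemmas \ref{commutator.lemma} and \ref{square.lemma}, $(a,b)\mapsto(T_ab)(\rho)$ is a positive semidefinite symmetric form on $B$. Let $\mathcal H_\rho$ be the associated real Hilbert space, and $j_\rho:B\to\mathcal H_\rho$ the canonical map. Then $\n{j_\rho}\leq e(\rho)^{1/2}$. For $a\in B$, Lemma \ref{norming.lemma} gives
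\[
\n{(T_a)_*\rho}=\sup_G\,\langle j_\rho a,j_\rho(2p_G-e)\rangle\leq e(\rho)^{1/2}\n{j_\rho a}.
\]
So $j_\rho a\mapsto(T_a)_*\rho$ extends to a bounded operator $\mathcal H_\rho\to V$. Its adjoint is an extension of $j_\rho$ to $A$, of norm at most $e(\rho)^{1/2}$, which is continuous from the weak-$*$ to the weak topology. It satisfies $\langle j_\rho a,j_\rho b\rangle=(T_ab)(\rho)$ for $a\in B$, $b\in A$.

The form $\langle j_\rho a,j_\rho b\rangle$ is separately weak-$*$ continuous on $A\times A$. It is additive and positively homogeneous in $\rho$ when $a\in B$, hence for all $a,b\in A$. Therefore
\[
(a\circ b)(\rho):=\langle j_\rho a,j_\rho b\rangle
\]
defines an element $a\circ b\in A$. This product has all the stated properties, except possibly the last one.

Let $a,b\in B$ and $g:=\exp(t[T_a,T_b])$. By Lemma \ref{commutator.lemma}, $g$ is a weak-$*$ continuous order automorphism of $A$ fixing $e$. So it permutes the measurements, and its preadjoint preserves $D_f$ and permutes the closed faces. The maps $P_F$ and the faces $F'$ are determined by $D_f$ and $e$. Hence conjugation by $g$ permutes the operators $T_F$, and $gT_cg^{-1}=T_{gc}$ for $c\in B$. By weak-$*$ density, $g(c\circ x)=gc\circ gx$ for all $c,x\in A$. Differentiation at $t=0$ shows that $[T_a,T_b]$ is a derivation. The derivation identity is linear and separately weak-$*$ continuous in $a$ and $b$, so it holds for all $a,b\in A$.
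\end{proof}

The last step is a Peirce calculation, of the kind familiar for commutative algebras whose commutators $[T_a,T_b]$ are derivations (cf.\ \cite{Osborn}).

\begin{proposition}\label{jordan.prop}
If $V$ has the Born property and satisfies \eqref{elliptic}, then $(A,\circ)$ is a JBW-algebra with predual $V$.
\end{proposition}
\begin{proof}
By (J1) and Lemma \ref{product.lemma}, only the Jordan identity remains to be checked. It follows from the vanishing of the symmetric trilinear expression
\[
J(a,b,c):=[T_a,T_{b\circ c}]+[T_b,T_{c\circ a}]+[T_c,T_{a\circ b}].
\]
By separate weak-$*$ continuity, we may take $a=p:=p_F$. Then $p\circ p=p$, and $A=A_0\oplus A_{1/2}\oplus A_1$ is the sum of the eigenspaces of $T_p=P+\frac12H$. Call the elements of $A_0\oplus A_1$ even, and those of $A_{1/2}$ odd.

Every derivation $\Delta$ satisfies $[\Delta,T_p]=T_{\Delta p}$. Taking $\Delta=[T_p,T_x]$ with $x\in A_\lambda$ gives
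\begin{equation}\label{peirce}
[T_p,[T_p,T_x]]=\lambda(1-\lambda)T_x.
\end{equation}
The map $[T_p,\cdot\,]$ is diagonalisable, with eigenvalues among $0,\pm\frac12,\pm1$. So for even $x$ the operator $T_x$ commutes with $T_p$, while for odd $x$ it maps even elements to odd ones and odd elements to even ones. In particular, $A_0$ and $A_1$ are subalgebras, and $A_0\circ A_1\subseteq A_0\cap A_1=\{0\}$.

For $b\in A_\lambda$ and $c\in A_\mu$ we have
\[
J(p,b,c)=[T_p,T_{b\circ c}]+(\mu-\lambda)[T_b,T_c].
\]
Up to interchanging $b$ and $c$, there are three cases.

If $\lambda=\mu$, then $b\circ c$ is even, so $J(p,b,c)=0$.

If $\lambda=0$ and $\mu=1$, then $J(p,b,c)=[T_b,T_c]$, which vanishes on $A_0$ and on $A_1$. For odd $x$, the derivation $\Delta:=[T_b,T_x]$ satisfies $\Delta p=\frac12b\circ x$, and $\Delta c=b\circ(c\circ x)$ is odd. Applying $\Delta$ to $c=p\circ c$ gives $\Delta c=\frac12c\circ(b\circ x)+\frac12\Delta c$. This means that $[T_b,T_c]x=0$.

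If $\lambda=\frac12$ and $\mu\in\{0,1\}$, put $s:=\mu-\frac12$ and $\Delta:=[T_b,T_c]$. Since $T_c$ commutes with $T_p$, \eqref{peirce} gives $[T_p,[T_p,\Delta]]=\frac14\Delta=s^2\Delta$. Also $\Delta p=s\,b\circ c$, so $[T_p,\Delta]=-sT_{b\circ c}$. Hence $[T_p,T_{b\circ c}]=-s\Delta$, which is $J(p,b,c)=0$.
\end{proof}

We now drop the standing assumptions and return to operators on $V$.

\begin{lemma}\label{converse.lemma}
Let $F$ be a closed face. Suppose that $P,P'$ are positive linear maps on $V$ satisfying \eqref{interference}, that $P(V^+)\subseteq F$, and that $e(P'\,\cdot\,)$ is an effect vanishing on $F$. Then $m_F(\rho)=D_f(P\rho,\rho)=e(P'\rho)$ for all $\rho\in V^+$.
\end{lemma}
\begin{proof}
Summing \eqref{interference} over a measurement gives $m_F(\rho)\leq D_f(P\rho,\rho)\leq e(P'\rho)$. The reverse inequality is \eqref{trivial.bound}.
\end{proof}

\begin{theorem}\label{main.theorem}
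Let $f$ be admissible and let $V$ be a complete base norm space.
\begin{enumerate}
\item[a)] If $f(t)>(1-\sqrt t)^2$ for some $t$, then $V$ has the Born property iff it is classical.
\item[b)] If $f(t)\leq(1-\sqrt t)^2$ for all $t$, then every predual of a JBW-algebra has the Born property.
\item[c)] If $f(t)\leq(1-\sqrt t)^2$ for all $t$ and $f_\infty=1$, then $V$ has the Born property iff it is the predual of a JBW-algebra.
\end{enumerate}
Every symmetric $f$ falls under a) or c). Whenever the predual of a JBW-algebra has the Born property, the entropic projection onto $F_p$ is the unnormalised strong L\"uders rule $(U_p)_*$.
\end{theorem}
\begin{proof}
First let $A$ be a JBW-algebra. By (J2), each closed face has the form $F_p$. Put $P:=(U_p)_*$ and $P':=(U_{p'})_*$. For $a\in A^+$ and $\rho\in V^+$, write $u:=a(P\rho)$, $v:=a(\rho)$, and $w:=a(P'\rho)$. By (J2), $r^2u+r(v-u-w)+w\geq0$ for all $r\in\RR$. So
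\begin{equation}\label{jordan.interference}
(v-u-w)^2\leq4uw.
\end{equation}
This gives $|\sqrt u-\sqrt w|\leq\sqrt v\leq\sqrt u+\sqrt w$, and hence $(\sqrt u-\sqrt v)^2\leq w$. Thus \eqref{interference} holds whenever $f\leq f_{1/2}$. If $V$ is classical, then $v=u+w$, and $\varphi(u,v)\leq\varphi(u,u)+\varphi(0,w)=w$ for every admissible $f$. In both situations, Lemma \ref{converse.lemma} gives the Born property and shows that $P\rho$ is a minimiser. It is the only one by Proposition \ref{projection.prop}. This proves b), and sufficiency in a) and c).

Necessity in c) follows from Lemma \ref{flow.lemma}b) and Proposition \ref{jordan.prop}.

For necessity in a), Lemma \ref{flow.lemma}a) gives $P_F+P_{F'}=\id$ for all $F$. So \eqref{elliptic} holds, and $A$ is a JBW-algebra in which $T_F$ is the adjoint of $P_F$. For $\rho\geq0$ we have $0\leq P_{G'}P_FP_G\rho\leq P_{G'}P_G\rho=0$, and likewise $P_GP_FP_{G'}=0$. Hence $P_FP_G=P_GP_FP_G=P_GP_F$. By weak-$*$ density, all multiplication operators of $A$ commute. So $A$ is associative, and $V$ is classical by (J3).

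A symmetric $f$ has $f_\infty=1$, so it falls under a) or c). By a), the first paragraph covers every predual of a JBW-algebra with the Born property. This proves the last assertion.
\end{proof}

\begin{corollary}\label{universal.corollary}
The function $(1-\sqrt t)^2$ is the greatest admissible $f$ for which some nonclassical complete base norm space has the Born property. A complete base norm space is the predual of a JBW-algebra iff it has the Born property with respect to every such $f$.
\end{corollary}
\begin{proof}
By Theorem \ref{main.theorem}a) and b), these functions are exactly the admissible $f\leq f_{1/2}$. Now apply b) to all of them, and c) to $f_{1/2}$.
\end{proof}

\begin{remark}
The base norm distance, given by $f(t)=|t-1|$, and the triangular distance, given by $f(t)=(t-1)^2/(t+1)$, select the classical spaces. Each of the symmetric functions $f(t)=(1-t^\gamma)(1-t^{1-\gamma})$, $0<\gamma<1$, selects the preduals of JBW-algebras.
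\end{remark}

\section{Minimisation of $\gamma$-distances}\label{gamma.section}
For the functions \eqref{f.gamma}, the Born property can be expressed in terms of the state change alone. We say that $V$ has \df{additive $\gamma$-projections} iff, for each closed face $F$, the entropic projection $P_F$ with respect to $D_{f_\gamma}$ exists and is additive on $V^+$.

\begin{lemma}\label{equivalence.lemma}
Let $\gamma\in(0,1]$. A complete base norm space has additive $\gamma$-projections iff it has the Born property with respect to $f_\gamma$.
\end{lemma}
\begin{proof}
One direction is Proposition \ref{projection.prop}. For the other, let $\sigma:=P_F\rho$ and $t>0$. If $\gamma<1$, then
\[
D_{f_\gamma}(t\sigma,\rho)=e(\rho)+\frac{\gamma t\,e(\sigma)-t^\gamma Q}{1-\gamma},\qquad Q:=\inf_{(a_i)}\sum_ia_i(\sigma)^\gamma a_i(\rho)^{1-\gamma}.
\]
The derivative at $t=1$ must vanish, so $Q=e(\sigma)$. If $\gamma=1$, then
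\[
D_{f_1}(t\sigma,\rho)=e(\rho)+(t\log t-t)e(\sigma)+tL,\qquad L:=\sup_{(a_i)}\sum_ia_i(\sigma)\log\frac{a_i(\sigma)}{a_i(\rho)}.
\]
Here $L$ is finite because $0\leq m_F(\rho)\leq e(\rho)$, and stationarity gives $L=0$. In both cases $m_F(\rho)=e(\rho)-e(P_F\rho)$, which is additive.
\end{proof}

\begin{lemma}\label{slack.lemma}
Let $\gamma\in(0,\frac12]$ and $f=f_\gamma$. If $u,v,w\geq0$ satisfy $\gamma(1-\gamma)(v-u-w)^2\leq uw$, then $\varphi(u,v)\leq w$.
\end{lemma}
\begin{proof}
With $h:=v-u-w$, the claim reads $u+(1-\gamma)h\leq u^\gamma v^{1-\gamma}$. If $u=0$, then $h=0$ and the claim holds. Otherwise we may assume that $u=1$ and $s:=1+(1-\gamma)h>0$. Put $q:=1/(1-\gamma)\in(1,2]$. The weighted inequality of arithmetic and geometric means gives
\[
v\geq1+h+\gamma(1-\gamma)h^2=(q-1)s^2+(2-q)s\geq s^q.\qedhere
\]
\end{proof}

\begin{theorem}\label{gamma.theorem}
Let $V$ be a complete base norm space.
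\begin{enumerate}
\item[a)] For $\gamma\in(\frac12,1]$, $V$ has additive $\gamma$-projections iff it is classical.
\item[b)] For $\gamma=\frac12$, that is, for the Bures distance, $V$ has additive $\gamma$-projections iff it is the predual of a JBW-algebra.
\item[c)] For each $\gamma\in(0,\frac12)$, all preduals of JBW-algebras have additive $\gamma$-projections, and so does some three dimensional space that is not the predual of a JBW-algebra.
\end{enumerate}
For $\gamma\in(0,\frac12]$, the projections on the predual of a JBW-algebra are given by the unnormalised strong L\"uders rule.
\end{theorem}
\begin{proof}
For $\gamma>\frac12$ we have $(f_\gamma)_\infty>1$, so $f_\gamma(t)>f_{1/2}(t)$ for large $t$. For $\gamma\leq\frac12$, the inequality $f_\gamma\leq f_{1/2}$ is equivalent to $2(1-\gamma)\sqrt t\leq t^\gamma+(1-2\gamma)t$, which is again an inequality of weighted means. So Theorem \ref{main.theorem} and Lemma \ref{equivalence.lemma} give everything except the example in c).

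Fix $\gamma<\frac12$, and choose $\eta\in(0,1)$ such that $k:=\sqrt{(1-\eta)/(1+\eta)}$ satisfies $k^2\geq4\gamma(1-\gamma)$. Define $\nu$ on $\RR^2$, in polar coordinates, by
\[
\nu(x)^2:=|x|^2(1+\eps\cos4\theta).
\]
For sufficiently small $\eps>0$, the eigenvalues of the Hessian of $\nu^2/2$ lie in $[1-\eta,1+\eta]$ away from the origin. Then $\nu$ is a smooth and strictly convex norm whose unit ball is not an ellipse. Let
\[
V:=\RR\oplus\RR^2,\qquad V^+:=\{(t,x)\mid\nu(x)\leq t\},\qquad e(t,x):=t.
\]
The state space of a three dimensional JBW-algebra is a triangle or an ellipse, so $V$ is not the predual of one.

The functions $m_{\{0\}}=e$ and $m_{V^+}=0$ are additive. Every other face is a ray $F$ through a point $(1,s)$ with $\nu(s)=1$. Write $x=\xi s+y$, where $y$ is parallel to the tangent of the unit sphere of $\nu$ at $s$. Taylor's formula gives
\begin{equation}\label{two.ellipses}
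\xi^2+(1-\eta)|y|^2\leq\nu(\xi s+y)^2\leq\xi^2+(1+\eta)|y|^2.
\end{equation}
For $\rho=(t,x)$ define
\[
P\rho:=\tfrac12(t+\xi)(1,s),\qquad P'\rho:=\tfrac12(t-\xi)(1,-s),\qquad H\rho:=\rho-P\rho-P'\rho=(0,y).
\]
If $\rho\in V^+$, then $(1-\eta)|y|^2\leq t^2-\xi^2$ by \eqref{two.ellipses}. So $P$ and $P'$ are positive, $P(V^+)\subseteq F$, and $e(P'\,\cdot\,)$ is an effect vanishing on $F$.

For $\rho\in V^+$ and $r\in\RR$, the vector $r^2P\rho+rkH\rho+P'\rho$ has the form $(\tilde t,\tilde\xi s+rky)$, with $\tilde t\geq0$ and
\[
\tilde t^{\,2}-\tilde\xi^2=r^2(t^2-\xi^2)\geq(1+\eta)|rky|^2.
\]
By \eqref{two.ellipses}, this vector lies in $V^+$. Evaluating $a\in A^+$ on it and taking the discriminant in $r$, we obtain $k^2a(H\rho)^2\leq4a(P\rho)a(P'\rho)$. Lemma \ref{slack.lemma} now gives \eqref{interference}. By Lemmas \ref{converse.lemma} and \ref{equivalence.lemma}, $V$ has additive $\gamma$-projections.
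\end{proof}

To separate complex quantum theory from the other Jordan algebras, we consider one composite system. Let $M$ be the space of hermitian $2\times2$ complex matrices, paired with itself by the trace. A \df{qubit extension} of $V$ is a complete base norm space $W$ whose underlying topological vector space is $V\otimes M$ and whose unit is $e\otimes\II\in A\otimes M=W^*$, such that tensor products of positive elements are positive in $W$ and in $W^*$. The condition $W=V\otimes M$ expresses local tomography.

\begin{theorem}\label{Wstar.theorem}
A complete base norm space $V$ is the self-adjoint part of the predual of a $W^*$-algebra iff both $V$ and some qubit extension of $V$ have additive $\frac12$-projections.
\end{theorem}
\begin{proof}
If $A=\N^{\mathrm{sa}}$ for a $W^*$-algebra $\N$, take the self-adjoint part of the predual of $\N\otimes M_2(\mathbb C)$, and apply Theorem \ref{gamma.theorem}b).

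Conversely, by the same theorem, $A$ and $A\otimes M$ are JBW-algebras. Hanche-Olsen's theorem \cite{HO} (see also \cite[Section 1.4]{BW}) says that $A$ is then the self-adjoint part of a $C^*$-algebra, provided that
\begin{equation}\label{HO.conditions}
(a\otimes\II)\circ(b\otimes y)=(a\circ b)\otimes y,\qquad(e\otimes x)\circ(b\otimes y)=b\otimes(x\circ y)
\end{equation}
for all $a,b\in A$ and $x,y\in M$. This $C^*$-algebra is monotone complete and has a separating set of normal states, so it is a $W^*$-algebra. It remains to check \eqref{HO.conditions}, for which we use the basic facts on projections from \cite[Chapters 1, 2]{AS}.

The projections of a JBW-algebra are the extreme points of its set of effects. Let $p\in A$ be a projection, and suppose that $p\otimes\II\pm z$ are effects. Partial evaluation on a normalised state of $M$ is a positive unital map $A\otimes M\to A$. It must send $z$ to $0$, because $p$ is extreme. These maps separate points, so $z=0$, and $p\otimes\II$ is a projection. Thus $a\mapsto a\otimes\II$ is a positive unital map preserving projections. It also preserves their orthogonality, since two projections are orthogonal iff their sum is a projection. By the spectral theorem for $A$, it is a Jordan homomorphism. The same argument applies to $x\mapsto e\otimes x$.

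Let $q\in M$ be a projection and $a\in[0,e]$. Then $0\leq a\otimes q\leq e\otimes q$ and $0\leq a\otimes(\II-q)\leq e\otimes(\II-q)$. So $a\otimes q$ and $a\otimes(\II-q)$ lie in the eigenspaces of $T_{e\otimes q}$ for the eigenvalues $1$ and $0$, respectively. Their sum is $a\otimes\II$. Hence $T_{a\otimes\II}$ commutes with $T_{e\otimes q}$, and $(e\otimes q)\circ(a\otimes\II)=a\otimes q$. By linearity, both statements hold for all $a\in A$ and $q\in M$. Therefore
\[
(a\otimes\II)\circ(b\otimes y)=T_{a\otimes\II}T_{e\otimes y}(b\otimes\II)=T_{e\otimes y}\big((a\circ b)\otimes\II\big)=(a\circ b)\otimes y.
\]
The second identity in \eqref{HO.conditions} follows in the same way.
\end{proof}

\section{Discussion}\label{discussion.section}
In \cite{Kostecki}, entropic projections are presented as a nonlinear alternative to linear instruments. Theorem \ref{gamma.theorem} identifies the theories in which the two descriptions agree on constraints expressing certainty. For the Bures distance, this agreement already yields the algebra of observables, its spectral theorem, and L\"uders' rule. The probability of the outcome is the mass of the projected state. The use of unnormalised states matters here. If $K$ is any strictly convex body, its proper faces are points, so the normalised projections onto them are constant and impose no restriction.

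The results also show how much depends on the choice of a distance. Classically, every admissible $f$ gives the Bayes--Laplace rule. In a general theory with the Born property, $f$ bounds the interference between an event and its complement, through \eqref{interference}. Lemma \ref{flow.lemma}a) says that a bound of this kind which is anywhere stricter than the quantum one can be iterated until no interference is left. Hence, by Corollary \ref{universal.corollary}, the Jordan theories can be specified without preferring any particular $f$. They are the theories admitted by every admissible distance that admits some nonclassical theory.

Several limitations should be kept in mind. We allow all effects, and we use distances obtained from measurements. The Araki distance is not of this form. Moreover, the direction of minimisation used for it in \cite{Kostecki} corresponds to $f(0)=\infty$, which is why the strong L\"uders rule needs a regularisation there. For a general admissible $f$ our hypothesis is additivity of the minimum, and we have proved its equivalence with additivity of the minimiser only for the $\gamma$-distances. Finally, if $f\leq f_{1/2}$ and $f_\infty<1$, the class of spaces with the Born property contains all preduals of JBW-algebras and can be strictly larger. We have not determined this class.

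\end{document}
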